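# How Many Levels Does a Nested Logit Model Need? The Worst-Case Revenue Loss from Shallow Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the revenue lost by replacing a nested logit model with one that has fewer levels. A firm knows the true model, selects a $k$-level surrogate with any tree and any parameters, and then offers the assortments that are optimal under the surrogate. The loss is the largest ratio of optimal to realized revenue over all nonnegative revenue vectors. For $2\le k<d$ and $n\ge 8d$, we construct a $d$-level model with at most $n$ products for which every $k$-level surrogate has loss $\Omega(n(d-k)/d)$. Two levels always achieve a loss of at most $n+\epsilon$, so the worst-case loss is $\Theta(n)$ when $d$ is fixed or $k\le d/2$. This construction uses dissimilarity parameters very close to one and widely spread utilities. We then suppose that the scale of every nest, which is the product of the dissimilarity parameters on its path, lies in a fixed interval $[\alpha,\beta]\subset(0,1)$. For each fixed $k\ge2$, the worst-case loss over such models of arbitrary depth is $n^{\kappa+o(1)}$, where $\kappa=(\beta-\alpha)/\max\{2,4k-7\}$.

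## 1. Introduction

Li, Rusmevichientong and Topaloglu (2015) showed that an optimal assortment of $n$ products under the $d$-level nested logit model can be found in $O(dn\log n)$ time. Their experiments with one, two and three levels also showed that deeper trees predict better. These findings leave open how far the benefit of depth extends. If every deep model had a shallow counterpart that recommended nearly optimal assortments, then a firm could work with a few levels throughout, and the general algorithm would offer little beyond its special cases.

We show that no such reduction exists, and we measure how badly it fails. We let the firm choose the shallow model, which we call a surrogate, with complete knowledge of the true model. It may regroup the products and change every parameter. The only requirement is that the same surrogate serve for all revenue vectors. This is how choice models are used in revenue management, where a model is fitted once and then optimized repeatedly as margins, bid prices and product availability change.

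Our first result concerns arbitrary parameters. For $2\le k<d$ and $n\ge8d$, the best $k$-level surrogate of a $d$-level model can lose a factor of $n(d-k)/(3000d)$. Offering the best single product loses a factor of at most $n$. Thus, at any fixed depth of at least three, removing one level leaves a worst-case guarantee of the same order as that of a single product.

Our second result removes the extreme parameters of this construction. Suppose that all nest scales lie in a fixed interval $[\alpha,\beta]\subset(0,1)$. For fixed $k$, the worst-case loss is still polynomial in $n$, and we find its exact exponent. For $k=2,3,4,5,\ldots$, the exponent is $\beta-\alpha$ times
$$\tfrac12,\quad \tfrac15,\quad \tfrac19,\quad \tfrac1{13},\quad\ldots$$
The lower bound needs only $\max\{3,2k-2\}$ levels and product weights with polynomially bounded ratios. In this setting, logarithmically many levels do suffice for a constant loss.

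The main difficulty is that a surrogate need not resemble the true model, since it is judged only by its recommendations. We prove a rigidity result showing that, on our instances, even a loss of $n$ forces a surrogate to reproduce much of the true model. For the exact exponent, we also develop an entropy inequality that compares two unrelated trees on the same products.

## 2. Literature Review

Talluri and van Ryzin (2004) solve the assortment problem under the multinomial logit model, which has one level. Davis et al. (2014) treat two levels, and Li et al. (2015) treat any number. Constrained versions are studied by Gallego and Topaloglu (2014), Feldman and Topaloglu (2015) and Segev (2022). All of these papers take the tree as given. Benson et al. (2016), Aboutaleb et al. (2020) and Yu et al. (2026) study how to recover nests from data, which is a different question from the cost of a tree that is too shallow.

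Work on approximating one choice model by another includes the universality of mixed logit models (McFadden and Train, 2000) and of cross-nested logit models (Fosgerau et al., 2013), the Markov chain approximation of Blanchet et al. (2016), and the compression bounds of Chierichetti et al. (2021).

The closest lower bounds that we know concern revenue-ordered assortments; see Aouad et al. (2018) and Berbeglia and Joret (2020). A one-level surrogate recommends such assortments, so these bounds apply to it when the true model is drawn from a general class. We borrow from this work the device of widely spread revenues, together with cheap products that absorb the demand for expensive ones. Those arguments do not cover surrogates with two or more levels, whose recommendations need not be revenue ordered. We know of no earlier revenue separation between $k$ and $k+1$ levels for $k\ge2$.

Our preference weights are nested $\ell_p$ norms; see Sinz and Bethge (2010). To compare two such norms, we use heavy-tailed random multipliers that turn an $\ell_p$ norm into an expected maximum. This max-stability device underlies the extreme value models of McFadden (1978) and is used for norm estimation by Andoni (2017).

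Section 3 defines the loss, and Section 4 gives the rigidity result. Sections 5 and 6 prove the two main theorems, and Section 7 concludes. Supporting proofs appear in the appendix.

## 3. Problem Formulation

A $d$-level model is a rooted tree whose leaves are the products and have depth at most $d$. The no-purchase option is attached to the root, and we do not count it as a leaf. We call a non-leaf node other than the root a *nest*. Each nest $j$ has a dissimilarity parameter $\eta_j\in(0,1]$ and a *scale* $\tau_j=\eta_j\tau_{\mathsf{Parent}(j)}$, where $\tau_{\mathsf{root}}=1$. Scales are thus nonincreasing down the tree.

Each product $\ell$ has a weight $w_\ell>0$ and a mean utility $\mu_\ell=\ln w_\ell$. For an assortment $S$, set $W_\ell(S)=w_\ell\mathbf 1\{\ell\in S\}$ at the leaves, and
$$W_j(S)=\Big(\sum_{i\in\mathsf{Children}(j)}W_i(S)^{1/\tau_j}\Big)^{\tau_j},\qquad W(S)=W_{\mathsf{root}}(S).$$
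A customer buys with probability $W(S)/(1+W(S))$. A buyer descends from the root, moving from $j$ to its child $i$ with probability $(W_i(S)/W_j(S))^{1/\tau_j}$. This is the model of Li et al. (2015) under the substitution $w_\ell=v_\ell^{\tau_{\mathsf{Parent}(\ell)}}/v_0$.

Inserting a node with a single child does not change the model. Neither does merging a nest into a parent with the same scale. We always have $\max_{\ell\in S}w_\ell\le W(S)\le\sum_{\ell\in S}w_\ell$.

Multiplying along the path to $\ell\in S$ gives its purchase probability
$$\theta_\ell(S)=\frac{w_\ell}{1+W(S)}\prod_{\text{nests }j\text{ above }\ell}\Big(\frac{w_\ell}{W_j(S)}\Big)^{1/\tau_j-1/\tau_{\mathsf{Parent}(j)}}.\tag{1}$$
For a nonzero revenue vector $r\ge0$, let $R(S)=\sum_{\ell\in S}r_\ell\theta_\ell(S)$ and $Z=\max_SR(S)$. For nonempty $S$, let $\bar r(S)=R(S)(1+W(S))/W(S)$ be the mean revenue per sale. We use three facts.

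**(F1)** We have $\theta_\ell(S)\le w_\ell$, and $\theta_\ell(S)$ strictly decreases when a product is added to $S$. Hence $\sum_{\ell\in B}\theta_\ell(S)\le W(B)$ for $B\subseteq S$.

**(F2)** Every optimal assortment contains all products of the largest revenue and no product of zero revenue.

**(F3)** Let $S$ be optimal, and let $S_j$ be its part in a first-level nest $j$. Then $r_\ell-Z\ge(1-\tau_j)(\bar r(S_j)-Z)^+$ for all $\ell\in S_j$.

Fact (F1) follows from (1). Fact (F2) follows from (F1) and the identity
$$R(S)=r_{\max}\frac{W(S)}{1+W(S)}-\sum_{\ell\in S}(r_{\max}-r_\ell)\theta_\ell(S).$$
Fact (F3) follows from Proposition 4.1 of Li et al. (2015). Applied at a leaf, that proposition says that an offered product has revenue at least the threshold of its parent. These thresholds are nondecreasing down the tree and equal $Z+(1-\tau_j)(\bar r(S_j)-Z)^+$ in the first level.

A *surrogate* for a model $M$ is any nested logit model $M'$ on the same products. We mark its quantities with primes and define
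$$\mathsf{Loss}(M,M')=\sup\Big\{\frac{Z}{R(S')}\ :\ r\ge0,\ r\ne0,\ S'\text{ optimal for }M'\text{ under }r\Big\}.$$
Ties play no role, because in our lower bounds every optimal assortment of the surrogate performs poorly.

Let $\mathsf P(n,d,k)=\sup_M\inf_{M'}\mathsf{Loss}(M,M')$, where $M$ has at most $n$ products and $d$ levels, and $M'$ has $k$ levels. Define $\mathsf P_{\alpha,\beta}(n,k)$ in the same way, except that $M$ has arbitrary depth and all of its nest scales lie in $[\alpha,\beta]$. The scales of $M'$ are unrestricted in both definitions.

## 4. Properties of a Good Surrogate

In this section, we build models that leave a good surrogate little freedom. For distinct products $a$ and $c$, let $\delta_{ac}$ be one minus the scale of their lowest common ancestor. We say that $c$ *blocks* $a$ if $\delta_{ac}(\mu_c-\mu_a)\ge3\ln n$. Keeping only the common ancestors in (1) and using $1/\tau-1\ge1-\tau$, we get
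$$\theta_a(S)\le w_a/n^3\qquad\text{whenever } a,c\in S\text{ and }c\text{ blocks }a.\tag{2}$$

Disjoint nonempty sets $A$ and $B$ are *separated* if all pairs in $A\times B$ have the same lowest common ancestor. The next lemma determines when adding $B$ to $A$ is profitable. It uses the function
$$\Gamma(\delta,x)=\min\{x,1\}\cdot\min\{1,\ \delta(1+\ln^+(1/x))\}.$$
This function is nondecreasing in both arguments, and $\Gamma(\delta,x)/x$ is at most one and nonincreasing in $x$.

**Lemma 4.1 (Diversion Ratio).** *Let $A$ and $B$ be separated at a node of scale $\tau=1-\delta$. Put $x=W(A)/W(B)$ and*
$$g=x(1+x^{1/\tau})^{\delta}-x^{1/\tau},\qquad D(A,B)=\frac{W(A)+g}{1+W(A)}.$$
*Then $R(A\cup B)-R(A)$ has the sign of $\bar r(B)-D(A,B)\,\bar r(A)$. Moreover, $0<D(A,B)<1$ and $\Gamma(\delta,x)/4\le g\le4\Gamma(\delta,x)$.*

The proof is in Appendix A. Both lower bounds use the following construction.

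A *gadget* is a nest of scale $\tau<1$, together with its subtree and a number $s$ satisfying $(1-\tau)s\ge1000\ln n$. It has at most $(n-1)/4$ products. Their mean utilities lie in $[0,s/10]$, and any two of these are equal or differ by at least $100\ln n$.

The *four-copy model* of a gadget consists of copies $C_1,\ldots,C_4$, where the mean utilities in $C_i$ are lowered by $(5-i)s$. We identify the four top nodes, make this node the only first-level nest, and attach to it one more product $z$ with $w_z=1$. Each product of $C_j$ blocks each product of $C_i$ when $i<j$. All products other than $z$ have weight at most $n^{-900}$.

**Proposition 4.2 (Rigidity).** *Let $n\ge32$, let $M$ be a four-copy model, and suppose that $\mathsf{Loss}(M,M')\le n$. For $(G,K)=(C_1,C_2)$ or $(G,K)=(C_3,C_4)$, the following statements hold.*

*(a) For all $a,c\in G\cup K$, we have $w'_a\le n^{-100}$ and $|(\mu'_c-\mu'_a)-(\mu_c-\mu_a)|\le16\ln n$.*

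*(b) If $a,c\in G\cup K$ and $c$ blocks $a$ in $M$, then $\delta'_{ac}\ge n^{-13}/(\mu_c-\mu_a)$.*

*(c) If $G^\circ\subseteq G$ and $K^\circ\subseteq K$ are separated in $M'$, then there is $\lambda\in(0,1]$ such that, for all nonempty $A\subseteq G^\circ$ and $B\subseteq K^\circ$,*
$$\frac{\lambda}{16}\,\frac{W'(A)}{W'(B)}\le D'(A,B)\le9\lambda\,\frac{W'(A)}{W'(B)}.$$

*Proof:* Take products with $w_a<w_c$, and write $D'_{ac}=D'(\{a\},\{c\})$. Set $r_a=1$, $r_c=\rho\in(0,1)$, and all other revenues to zero. By (F2) and Lemma 4.1, the surrogate offers $\{a\}$ if $\rho<D'_{ac}$ and $\{a,c\}$ if $\rho>D'_{ac}$.

In the first case, comparison with $\{c\}$ gives $\rho w_c/2\le nw_a$. In the second case, if $c$ blocks $a$, then comparison with $\{a\}$ gives $w_a/2\le n(\rho w_c+w_a/n^3)$. Letting $\rho$ tend to $D'_{ac}$, we obtain
$$D'_{ac}\le2n\frac{w_a}{w_c},\qquad\text{and}\qquad D'_{ac}\ge\frac1{4n}\frac{w_a}{w_c}\ \text{ if }c\text{ blocks }a.\tag{3}$$
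Taking $c=z$ gives $w'_a/(1+w'_a)\le2nw_a$, so $w'_a\le4nw_a\le n^{-100}$ for $a\ne z$. We now discard $z$. In the rest of the proof, blocking refers to $M$.

For a blocking pair, let $x_{ac}=w'_a/w'_c$ and $\Gamma_{ac}=\Gamma(\delta'_{ac},x_{ac})$. Since $w'_a\le4nw_a\le w_a/(8nw_c)$, the bounds in (3) place $g'=(1+w'_a)D'_{ac}-w'_a$ between $w_a/(8nw_c)$ and $4nw_a/w_c$. Lemma 4.1 yields
$$n^{-2}\,w_a/w_c\le\Gamma_{ac}\le n^2\,w_a/w_c.\tag{4}$$
In particular, $0<\Gamma_{ac}\le n^{-98}$. Define $\chi_{ac}=\Gamma_{ac}/x_{ac}\le1$.

**Claim:** If $b$ blocks $a$, and $c$ blocks both, then $\chi_{ac}\le n^6\chi_{ab}$ and $\max\{\chi_{ab},\chi_{bc}\}\ge n^{-6}$.

By (4), we have $\Gamma_{ac}\le n^6\Gamma_{ab}\Gamma_{bc}$. Dividing by $x_{ac}=x_{ab}x_{bc}$ gives the first inequality. In any tree, $\delta'_{ac}\ge\min\{\delta'_{ab},\delta'_{bc}\}$. If $\delta'_{ac}\ge\delta'_{ab}$, then the monotonicity properties of $\Gamma$ give $\Gamma_{ac}\ge\Gamma_{ab}\min\{1,x_{bc}\}$. Therefore $\min\{1,x_{bc}\}\le n^6\Gamma_{bc}<1$, which implies $\chi_{bc}\ge n^{-6}$. If $\delta'_{ac}\ge\delta'_{bc}$, the same argument gives $\chi_{ab}\ge n^{-6}$. This proves the claim.

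Suppose that $\chi_{ab}<n^{-12}$ for a blocking pair in $C_1\cup C_2$, and that $\chi_{c\ell}<n^{-12}$ for a blocking pair in $C_3\cup C_4$. The claim for $(a,b,c)$ gives $\chi_{ac}<n^{-6}$, contradicting the claim for $(a,c,\ell)$. We can therefore choose $(G,K)$ so that $\chi\ge n^{-12}$ on all blocking pairs in $G\cup K$.

For $a\in G$ and $c\in K$, it now follows from (4) that $(\mu'_a-\mu_a)-(\mu'_c-\mu_c)$ lies in $[-2\ln n,14\ln n]$. Two products in the same copy can be compared through a product in the other copy, which proves (a). Part (b) follows from
$$n^{-12}\le\chi_{ac}\le\delta'_{ac}(1+\mu'_c-\mu'_a)\le2\delta'_{ac}(\mu_c-\mu_a).$$

For (c), let $1-\delta$ be the scale of the separating node, and put $\lambda=\min\{1,\delta s\}$. By (b), we have $\lambda\ge n^{-14}$. Let $x=W'(A)/W'(B)$. By (a), $|\ln(1/x)-s|\le s/10+17\ln n$, so $\Gamma(\delta,x)\in[\lambda x/2,2\lambda x]$. Also, $W'(A)\le 1$ and $W'(A)=xW'(B)\le\lambda x$. Lemma 4.1 gives the stated bounds. □

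## 5. The Loss Under Arbitrary Parameters

A nest of scale $1-\delta$ lets two products coexist when their utility gap is far below $1/\delta$. It lets one block the other when the gap is far above $1/\delta$. We use one such cutoff in each level, and we show that a shallow surrogate must miss many of them.

**Theorem 5.1 (Linear Loss).** *For $2\le k<d$ and $n\ge8d$,*
$$\frac{n\,(d-k)}{3000\,d}\ \le\ \mathsf P(n,d,k)\ \le\ n.$$

*Proof:* For the upper bound, keep the weights and put all products in one nest of scale $\epsilon$. Single products earn the same revenue in both models, so (F1) gives $Z'\ge Z/n$. If $S'$ is optimal for this surrogate, then (F3) gives $r_\ell\ge(1-\epsilon)\bar r'(S')$ on $S'$. Also, $W(S')\ge\max_{\ell\in S'}w_\ell\ge n^{-\epsilon}W'(S')$. Hence $R(S')\ge(1-\epsilon)n^{-\epsilon}Z'$, and we let $\epsilon\to0$.

For the lower bound, we may assume that $n>3000$. Let $m=\lfloor n/(8d)\rfloor\ge n/(16d)$, $s_h=n^{20(d-h)}$ and $s=s_0$. The gadget is a path of nests $1,\ldots,d-1$, where nest $h$ has scale $1-1/(ns_h)$. We attach to nest $h$ the following products, which we call the products of *stage* $h$:

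- a set $A_h$ of $m$ products, with mean utilities $s_h,2s_h,\ldots,ms_h$;
- one product $c_h$, with mean utility $n^2s_h$.

A product of stage $h$ differs in mean utility by at least $s_h/2$ from every other product of stage at least $h$. The product $c_h$ blocks every other product of stage at least $h$. The gadget conditions hold, and the four-copy model $M$ has $d$ levels.

**Claim 1:** If $S\subseteq\bigcup_hA_h$ lies in one copy, then $\theta_\ell(S)\ge w_\ell/4$ for all $\ell\in S$.

For a nest $h$ above $\ell$, we have $\ln(W_h(S)/w_\ell)\le ms_h+\ln n\le2ms_h$. The corresponding exponent in (1) is at most $2/(ns_h)$. The product in (1) is therefore at least $e^{-4md/n}\ge e^{-1/2}$. Since $W(S)\le1$, the claim follows.

Let $M'$ be a $k$-level surrogate. If its loss exceeds $n$, we are done. Otherwise, take $G$ and $K$ from Proposition 4.2. Put $N=m(d-k)$.

**Claim 2:** There are sets $G^\circ\subseteq G$ and $K^\circ\subseteq K$, each a union of sets $A_h$ and each of size at least $N$, with the following property. For any two products in the same set, one blocks the other in $M'$.

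Let $J_h$ be the lowest common ancestor in $M'$ of the products of $G$ with stage at least $h$. It is the lowest common ancestor of $c_h$ and one of the products that $c_h$ blocks. Proposition 4.2(b) thus gives
$$1-\tau'_{J_h}\ge n^{-15}/s_h.\tag{5}$$
In particular, $J_1,\ldots,J_{d-1}$ are nests, and they lie in this order on one path. A path in $M'$ has at most $k-1$ nests. Hence $J_h=J_{h+1}$ for at least $(d-2)-(k-2)=d-k$ indices $h$. For these indices, (5) improves to $1-\tau'_{J_h}\ge n^5/s_h$.

Let $G^\circ$ be the union of the corresponding sets $A_h$. Consider two of its products, and let $h$ be the smaller of their stages. Both lie below $J_h$, and their utility gap in $M'$ is at least $s_h/4$ by Proposition 4.2(a). One therefore blocks the other. The same argument applies to $K$, proving the claim.

For a number $\lambda\in(0,1]$ to be chosen, let $\rho_\ell=1/w'_\ell$ on $G^\circ$ and $\rho_\ell=\lambda/w'_\ell$ on $K^\circ$. Under these revenues, Claim 2 and (2) show that all nonempty $A\subseteq G^\circ$ and $B\subseteq K^\circ$ satisfy $R'(A)\le1+n^{-2}$ and $R'(B)\le\lambda(1+n^{-2})$. Consequently,
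$$W'(A)\,\bar r'(A)\le2,\qquad W'(B)\,\bar r'(B)\le2\lambda.\tag{6}$$

For $c\in K^\circ$, the revenue vector $r^c$ equals $40\rho_c$ at $c$, equals $\rho$ on $G^\circ$, and is zero elsewhere. For $a\in G^\circ$, the vector $r^a$ equals $40\rho_a$ at $a$, equals $\rho$ on $K^\circ$, and is zero elsewhere.

**Claim 3:** We can choose $\lambda$ so that the surrogate includes $c$ under every $r^c$ and offers only $a$ under every $r^a$.

Consider the two nodes $J_1$ obtained from $G$ and from $K$. First suppose that their subtrees are disjoint. Then $G^\circ$ and $K^\circ$ are separated, and we take $\lambda$ from Proposition 4.2(c).

Under $r^c$, every nonempty $A\subseteq G^\circ$ has $D'(A,\{c\})\bar r'(A)\le18\rho_c$ by (6). Adding $c$ is thus strictly profitable. Under $r^a$, the product $a$ has the largest revenue and is offered. For nonempty $B\subseteq K^\circ$,
$$\bar r'(B)\le\frac{2\lambda}{W'(B)}<40\rho_a\,D'(\{a\},B),$$
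so adding $B$ is strictly unprofitable.

Otherwise, one of the two subtrees contains the other. By (5), we have $\delta'_{ac}\ge n^{-15}/s_1$ for all $a\in G$ and $c\in K$. Since $\mu'_c-\mu'_a\ge s/2$, the product $c$ blocks $a$ in $M'$. Take $\lambda=1$.

In $M'$, the set $\{c\}$ earns at least $20$ under $r^c$, whereas sets without $c$ earn at most $2$. Likewise, $\{a\}$ earns at least $20$ under $r^a$, whereas sets meeting $K^\circ$ earn at most $1+n^{-2}+40n^{-3}$. This proves the claim.

To finish, let $\ell$ minimize $y_\ell=\rho_\ell w_\ell$ over $G^\circ\cup K^\circ$. Let $Y\ge Ny_\ell$ be the sum of $y$ over whichever of the two sets does not contain $\ell$. Under $r^\ell$, Claim 1 gives $Z\ge Y/4$.

If $\ell\in G^\circ$, the surrogate offers only $\ell$. If $\ell\in K^\circ$, it offers $\ell$, which blocks all of $G^\circ$ in $M$. In either case, the true revenue is at most $40y_\ell+Y/n^3\le41Y/N$. The loss is at least $N/164\ge n(d-k)/(3000d)$. □

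## 6. The Loss Under Bounded Scales

The preceding construction has mean utilities of size $n^{O(d)}$ and scales that approach one. In this section, the scales of the true model stay in a fixed interval. Asymptotic notation refers to $n\to\infty$ with $\alpha$, $\beta$ and $k$ fixed.

**Theorem 6.1 (Exact Exponent).** *Fix $0<\alpha<\beta<1$ and $k\ge2$, and let $\kappa=(\beta-\alpha)/\max\{2,4k-7\}$. Then*
$$n^{\kappa}(\ln n)^{-O(k)}\ \le\ \mathsf P_{\alpha,\beta}(n,k)\ \le\ n^{\kappa+o(1)}.$$
*The lower bound is attained by models with $\max\{3,2k-2\}$ levels and weights in $[n^{-O(1)},1]$.*

Throughout, $q=k-1$ is the largest number of nests on a path of the surrogate.

### 6.1 Comparing Two Trees

A *layered norm* $\mathcal A$ on a finite set $P$ is given by successively finer partitions $\mathcal A_0=\{P\},\mathcal A_1,\ldots,\mathcal A_H$, ending in singletons, and by scales $1\ge\sigma_1\ge\cdots\ge\sigma_H>0$. To evaluate $\|x\|_{\mathcal A}$, assign $|x_\ell|$ to each singleton. Then assign to each cell of $\mathcal A_{h-1}$ the $\ell_{1/\sigma_h}$ norm of the values of its subcells. The value at $P$ is the norm.

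Suppose that each cell of $\mathcal A_{h-1}$ has at most $m_h$ subcells. Given these *branching bounds*, we define the *profile*
$$F_{\mathcal A}(t)=\sum_{h:\,\sigma_h>t}\ln m_h,\qquad 0\le t\le1,$$
and call $F_{\mathcal A}(0)-\ln|P|$ the *excess*. For a positive function on the nonempty subsets of $P$, let $\operatorname{osc}_P$ denote its maximum divided by its minimum.

The next lemma shows that norms with different profiles are far apart, however their partitions are interleaved.

**Lemma 6.2 (Distance Between Trees).** *Let $\mathcal A$ and $\mathcal B$ be layered norms on $P$, where $|P|\le n$. Suppose that each has at most $H$ layers and excess at most $\omega$. Then*
$$\ln\operatorname{osc}_P\frac{\|\mathbf 1_S\|_{\mathcal B}}{\|\mathbf 1_S\|_{\mathcal A}}\ \ge\ \int_0^1|F_{\mathcal A}(t)-F_{\mathcal B}(t)|\,dt-2\omega-2(H+1)\ln\big(6(1+\ln n)\big).$$
*If $\mathcal A$ has scales $\sigma_h$ and branching bounds $m_h$, and $\Sigma$ is the set of scales of $\mathcal B$, then the integral is at least $\sum_h\operatorname{dist}(\sigma_h,\Sigma)\ln m_h-\omega$.*

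We also need large separated sets.

**Lemma 6.3 (Separation).** *In a tree of depth at most $k$, any two disjoint sets of $N>3^k$ leaves each have separated subsets of size at least $N/3^{k+1}$ each.*

Both lemmas are proved in Appendix B.

To obtain a small excess, we use a standard *size classification*. Consider a tree with $H$ layers and at most $N$ leaves. Label each leaf by $(\nu_1,\ldots,\nu_H)$, where its ancestor in layer $h$ has between $2^{\nu_h}$ and $2^{\nu_h+1}-1$ leaves, and set $\nu_{H+1}=0$. There are at most $(1+\log_2N)^H$ labels. On the leaves with a given label, we can take
$$m_h=2^{\nu_h-\nu_{h+1}+1},\qquad\text{so that}\qquad\prod_hm_h\le2^HN.\tag{7}$$

### 6.2 Proof of the Lower Bound

If $k=2$, let $H=1$ and $\sigma_1=\alpha$. If $k\ge3$, let $H=2q-2$ and $\sigma_h=\beta-(2h+1)\kappa$ for $h=1,\ldots,H$, so that $\sigma_H=\alpha$. Let $m$ be the largest integer with $8m^H+1\le n$, and put $N=m^H=\Theta(n)$.

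The gadget has a top node of scale $\beta$ and two parts. The *flat part* consists of $N$ products attached directly to this node. The *deep part* is a complete $m$-ary tree below this node, with $H$ layers of scales $\sigma_1,\ldots,\sigma_H$. All mean utilities are zero, and $s=1000\ln n/(1-\beta)$. The four-copy model has the depth and weights stated in the theorem.

Let $M'$ be a $k$-level surrogate with loss $L$. We may assume that $L\le n$, and we take $G$ and $K$ from Proposition 4.2. By part (b), all of $G\cup K$ lies in one first-level nest of $M'$. Let $\gamma_1$ be its scale.

If $\gamma_1<\beta-\kappa$, we select the flat parts of $G$ and $K$. Otherwise, we select their deep parts. By Lemma 6.3, the selected parts have subsets $G^\circ$ and $K^\circ$ of size $\Omega(N)$ that are separated in $M'$. Write $f(S)=W'(S)/W(S)$.

**Claim 1:** We have $\operatorname{osc}_{G^\circ}f\cdot\operatorname{osc}_{K^\circ}f\le1152L^2$.

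Take $\lambda$ from Proposition 4.2(c). Fix nonempty sets $A\subseteq G^\circ$ and $B\subseteq K^\circ$, and put $x=W'(A)/W'(B)$. Set the revenues to $1$ on $A$, to $\rho>0$ on $B$, and to zero elsewhere.

If $\rho>9\lambda x$, the surrogate strictly prefers $A\cup B$ to every subset of $A$. It therefore offers a product of $B$, which blocks all of $A$ in $M$. By (F1) and (2),
$$W(A)/2\le L\big(\rho W(B)+W(A)/n^2\big).$$
If $\rho<\lambda x/16$, then $\rho<D'(A,B_1)<1$ for every nonempty $B_1\subseteq B$. By (F2) and Lemma 4.1, the surrogate offers exactly $A$, so $\rho W(B)/2\le LW(A)$.

Letting $\rho$ approach each bound and using $L\le n$, we obtain
$$\frac1{36L}\le\lambda\,\frac{f(A)}{f(B)}\le32L.$$
Since $A$ and $B$ vary independently, the claim follows.

**Claim 2:** Each of the two oscillations is at least $N^\kappa(\ln n)^{-O(k)}$.

Consider $G^\circ$; the argument for $K^\circ$ is identical. Restrict the surrogate tree to $G^\circ$, and insert single-child nodes so that each product has exactly $q$ nests above it. Classify the products by their size label, by $\lfloor\mu'_\ell\rfloor$, and by $\lfloor\tau'_j\ln n\rfloor$ for each of their $q$ nests. By Proposition 4.2(a), there are $(\ln n)^{O(k)}$ classes. Let $P$ be a largest class.

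On $P$, replace all surrogate weights by the largest one. Replace all scales in layer $i$ by the largest one, $\gamma_i$, so that $\gamma_1\ge\cdots\ge\gamma_q$. Each of these $k$ replacements changes $W'$ by a factor of at most $e$. Up to this bounded error and a common factor, $W'$ is a layered norm $\mathcal B$ on $P$, with scale set $\Sigma=\{\gamma_1,\ldots,\gamma_q\}$ and the branching bounds in (7).

On $P$, the function $W$ is proportional to a layered norm $\mathcal A$. In the flat case, this norm has one layer with branching bound $N$. In the deep case, it has $H$ layers with branching bounds $m$. Both $\mathcal A$ and $\mathcal B$ have excess $O(k\ln\ln n)$. By Lemma 6.2, it suffices to show that the scales of $\mathcal A$ have average distance at least $\kappa$ from $\Sigma$.

- In the flat case, all points of $\Sigma$ are below $\beta-\kappa$.
- In the deep case with $k=2$, we have $\gamma_1-\alpha\ge\kappa$.
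- In the deep case with $k\ge3$, assign each $\sigma_h$ to a nearest $\gamma_i$. Each scale assigned to $\gamma_1$ contributes at least $2\kappa$, because $\gamma_1\ge\sigma_1+2\kappa$. If $u$ scales are assigned to another $\gamma_i$, they contribute at least $2\kappa(u-1)$, because consecutive scales are $2\kappa$ apart. The total is at least $2\kappa(H-(q-1))=\kappa H$.

This proves Claim 2. Together, the two claims give $L\ge n^\kappa(\ln n)^{-O(k)}$. □

### 6.3 A Matching Surrogate

For the upper bound, it is enough to approximate the weight function of each first-level nest. We regard a product attached to the root as a nest of its own, with scale $\beta$. The following lemma is proved in Appendix B.

**Lemma 6.4 (From Weights to Revenues).** *Suppose that $M$ and $M'$ partition the products into the same first-level nests, and that these nests have scales at most $\beta<1$ in both models. If $W'(S)\le W(S)\le\Psi W'(S)$ for every subset $S$ of a first-level nest, then $\mathsf{Loss}(M,M')\le\Psi/(1-\beta)^2$.*

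We compress each first-level nest in three steps.

**Step 1.** Round all scales up to a grid $\beta=\sigma_1>\cdots>\sigma_{Q+1}=\alpha$ of mesh at most $1/Q$. At a node with $u$ products below it, the weight increases by a factor of at most $u^{1/Q}$. This follows by induction from Hölder's inequality in the form
$$\big\|(u_i^{1/Q}W_i)_i\big\|_{1/(\tau+1/Q)}\le\Big(\sum_iu_i\Big)^{1/Q}\,\|(W_i)_i\|_{1/\tau}.$$
After merging equal scales and inserting single-child nodes, the nest has $Q+1$ layers.

**Step 2.** Apply the size classification, which gives $T\le(1+\log_2n)^{Q+1}$ classes. We round the scales of each class separately, using one of two sets of $q$ points. For $k=2$, both sets are $\{\beta-\kappa\}$. For $k\ge3$, they are
$$\Sigma_1=\{\beta-(4i-3)\kappa:1\le i\le q\},\qquad\Sigma_2=\{\beta-\kappa\}\cup\{\beta-(4i-1)\kappa:1\le i<q\}.$$

Every $\sigma\in[\alpha,\beta]$ satisfies $\operatorname{dist}(\sigma,\Sigma_1)+\operatorname{dist}(\sigma,\Sigma_2)\le2\kappa$. This is immediate if $k=2$ or $\sigma\ge\beta-\kappa$. Otherwise, $\sigma$ lies in an interval of length $2\kappa$ with one endpoint in each set. By (7), each class therefore has a choice of $\Sigma\in\{\Sigma_1,\Sigma_2\}$ with
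$$\prod_hm_h^{\operatorname{dist}(\sigma_h,\Sigma)}\le(2^{Q+1}n)^\kappa.$$

Move each $\sigma_h$ to its nearest point $\sigma'_h\in\Sigma$, which preserves the order of the scales. Changing layer $h$ multiplies the weight of every subset of the class by a number between $1$ and $m_h^{\sigma'_h-\sigma_h}$. After its product weights are rescaled by a common factor, the new tree underestimates the weight function of Step 1 on this class by a factor of at most $(2^{Q+1}n)^\kappa$.

**Step 3.** Give each class tree a top node of scale $\beta-\kappa$, and merge equal scales. Each tree now has at most $q$ layers. Identify the top nodes of all classes.

In both the old and the new nest, the weight of a set is between the largest weight of its parts in the classes and $T$ times that value. After dividing the new weights by $T$ and by $n^{1/Q}$, Lemma 6.4 applies with
$$\Psi=T^2\,n^{1/Q}\,(2^{Q+1}n)^\kappa.$$
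Taking $Q=\lceil\sqrt{\ln n}\,\rceil$ gives $\Psi=n^{\kappa+o(1)}$ and completes the proof of Theorem 6.1. □

Using Step 1 alone with $Q=\lceil\log_2n\rceil$, and halving the weights, gives the following result.

**Corollary 6.5 (Logarithmic Depth).** *If all first-level nests of a model with $n\ge2$ products have $\eta_j\le\beta<1$, then some surrogate with $\lceil\log_2n\rceil+2$ levels has loss at most $2/(1-\beta)^2$.*

## 7. Conclusion

No fixed number of levels can stand in for the general nested logit model. With arbitrary parameters and fixed depth, one missing level can cost a factor of order $n$. With scales in a fixed interval $[\alpha,\beta]\subset(0,1)$, additional levels reduce the exponent of the worst-case loss exactly as $(\beta-\alpha)/\max\{2,4k-7\}$.

These are worst-case statements about one surrogate used across revenue vectors. They do not predict the loss on a particular data set, and we have not optimized their constants. Two questions remain open: the order of $\mathsf P(n,d,k)$ when $d-k=o(d)$, and whether logarithmic depth is necessary in Corollary 6.5.

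# Appendix

## A. Omitted Results in Section 4

*Proof of Lemma 4.1:* Put $a=W(A)$, $b=W(B)$ and $u=W(A\cup B)=(a^{1/\tau}+b^{1/\tau})^\tau$. Under $A\cup B$, a product of $B$ is bought with probability $\theta_B=(b/u)^{1/\tau}u/(1+u)$. No child of the separating node meets both sets, so the conditional choice probabilities within each set are the same as when it is offered alone.

Adding $B$ lowers the probability of a purchase in $A$ by $\theta_B-\big(\frac u{1+u}-\frac a{1+a}\big)$. Divided by $\theta_B$, this decrease equals
$$1-\frac{(u-a)\,u^{1/\tau-1}}{(1+a)\,b^{1/\tau}}=1-\frac{1-g}{1+a}=D(A,B).$$
Thus $R(A\cup B)-R(A)=\theta_B\,(\bar r(B)-D(A,B)\bar r(A))$.

Let $y=x^{1/\tau}$, so that $g=y((1+1/y)^\delta-1)$. Bernoulli's inequality gives $0\le g\le\delta<1$, and hence $0<D(A,B)<1$. If $x\ge1$, then $\Gamma(\delta,x)=\delta$ and $g\ge\delta y\ln(1+1/y)\ge\delta\ln2$, which proves the bounds in this case.

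If $x<1$, write $g=x(1+y)^\delta(1-e^{-v})$ with $v=\delta\ln(1+1/y)$. Then
$$\tfrac12x\min\{1,v\}\le g\le2x\min\{1,v\}.$$
Since $1+1/y\ge1+1/x\ge2/\sqrt x$, we have $v\ge\delta(1+\ln(1/x))/2$, and so $g\ge\Gamma/4$. If $\delta\le1/2$, then $v\le2\delta(1+\ln(1/x))$, and so $g\le4\Gamma$. If $\delta>1/2$, then $g\le2x\le4\Gamma$. □

## B. Omitted Results in Section 6

### B.1 Proof of Lemma 6.2

Let $U_1$ be the maximum of $\|\mathbf 1_S\|_{\mathcal B}/\|\mathbf 1_S\|_{\mathcal A}$, and let $U_2$ be the maximum of its reciprocal. The oscillation is $U_1U_2$. Put $\Lambda=1+\ln n$.

We define a third layered norm $\mathcal J$ by listing the layers of both norms in nonincreasing order of scale, preserving the order within each norm. After $h$ layers of $\mathcal A$ and $i$ layers of $\mathcal B$, its partition is the common refinement of $\mathcal A_h$ and $\mathcal B_i$. We first show that
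$$\|\mathbf 1_P\|_{\mathcal J}\le(6\Lambda)^{H+1}\,U_1\,\|\mathbf 1_P\|_{\mathcal A}.\tag{8}$$
In proving (8), we may let $H$ be the number of layers of $\mathcal A$.

**Claim 1:** For all $x\ge0$, we have $\|x\|_{\mathcal B}\le U_1\Lambda\|x\|_{\mathcal A}$.

Normalize so that $\max_\ell x_\ell=1$, in which case $\|x\|_{\mathcal A}\ge1$. Since $x=\int_0^1\mathbf 1_{\{x>y\}}\,dy$,
$$\|x\|_{\mathcal B}\le U_1\int_0^1\min\{n,\|x\|_{\mathcal A}/y\}\,dy\le U_1\Lambda\|x\|_{\mathcal A}.$$

Next, let $\xi$ take values in $[1,n]$, with $\Pr(\xi\ge y)=1/y$ on this interval. Its mean is $\Lambda$. Give an independent copy of $\xi$ to each cell in each layer $h=1,\ldots,H$ of $\mathcal A$. Write $\xi_{h,\ell}$ for the variable of the cell of $\mathcal A_h$ that contains $\ell$, and define
$$x^{(h)}_\ell=\prod_{j>h}\xi_{j,\ell}^{\sigma_j}.$$

**Claim 2:** We have $\mathbb E\|x^{(0)}\|_{\mathcal A}\le\Lambda^H\|\mathbf 1_P\|_{\mathcal A}$.

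For a cell $C$ of $\mathcal A_{h-1}$ with subcells $C'$, independence gives
$$\mathbb E\|x^{(h-1)}\mathbf 1_C\|_{\mathcal A}^{1/\sigma_h}=\Lambda\sum_{C'}\mathbb E\|x^{(h)}\mathbf 1_{C'}\|_{\mathcal A}^{1/\sigma_h}.$$
The $L^p$ norm of a random variable is nondecreasing in $p$, and $1/\sigma_h\le1/\sigma_{h+1}$. Backward induction therefore bounds the $L^{1/\sigma_h}$ norm of $\|x^{(h-1)}\mathbf 1_C\|_{\mathcal A}$ by $\Lambda^{H-h+1}\|\mathbf 1_C\|_{\mathcal A}$. Taking $h=1$ proves the claim.

**Claim 3:** We have $\mathbb E\|x^{(0)}\|_{\mathcal B}\ge6^{-H}\|\mathbf 1_P\|_{\mathcal J}$.

For at most $n$ positive numbers $y_j$, independent copies $\xi_j$, and $\sigma\in(0,1]$, we have
$$\mathbb E\max_j\xi_j^\sigma y_j\ge\tfrac16\Big(\sum_jy_j^{1/\sigma}\Big)^\sigma.\tag{9}$$
To see this, normalize so that the numbers $z_j=y_j^{1/\sigma}$ sum to one. Those with $z_j\ge1/(2n)$ sum to at least $1/2$, and each of them satisfies $\Pr(\xi_jz_j\ge1/2)\ge z_j$. The maximum in (9) is thus at least $1/2$ with probability at least $1-e^{-1/2}>1/3$.

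Let $C$ be a cell of $\mathcal J$ reached after $h$ layers of $\mathcal A$ and $i$ layers of $\mathcal B$. We show by backward induction that
$$\mathbb E\|x^{(h)}\mathbf 1_C\|_{\mathcal B}\ge6^{h-H}\|\mathbf 1_C\|_{\mathcal J}.$$
Both sides equal one after the last layer. Otherwise, let $C'$ range over the subcells of $C$ in $\mathcal J$.

If the next layer belongs to $\mathcal B$ and has scale $\gamma$, then $\|x^{(h)}\mathbf 1_C\|_{\mathcal B}$ is the $\ell_{1/\gamma}$ norm of the numbers $\|x^{(h)}\mathbf 1_{C'}\|_{\mathcal B}$. Jensen's inequality gives the inductive step.

If the next layer belongs to $\mathcal A$, then the subcells have distinct variables $\xi_{C'}$ in layer $h+1$, and these are independent of $x^{(h+1)}$. Monotonicity of the norm gives
$$\|x^{(h)}\mathbf 1_C\|_{\mathcal B}\ge\max_{C'}\xi_{C'}^{\sigma_{h+1}}\|x^{(h+1)}\mathbf 1_{C'}\|_{\mathcal B}.$$
We apply (9) conditionally on $x^{(h+1)}$, followed by Jensen's inequality. This completes the induction and proves the claim.

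The three claims give (8). By symmetry, (8) also holds with $U_2$ and $\mathcal B$ in place of $U_1$ and $\mathcal A$.

It remains to bound $\|\mathbf 1_P\|_{\mathcal J}$ from below. Let $\mathsf{Ent}$ denote Shannon entropy. For every probability vector $\pi$, Gibbs' inequality gives
$$\sigma\ln\sum_jy_j^{1/\sigma}\ge\sum_j\pi_j\ln y_j+\sigma\,\mathsf{Ent}(\pi).$$
Apply this inequality at each cell of $\mathcal J$, using the probabilities induced by a uniformly random element of $P$. Let $E(t)$ be the entropy of the partition reached after all layers of scale greater than $t$. The chain rule yields $\ln\|\mathbf 1_P\|_{\mathcal J}\ge\int_0^1E(t)\,dt$.

Each cell of this partition has at most $\exp(F_{\mathcal A}(0)-F_{\mathcal A}(t))$ elements, and the same bound holds with $\mathcal B$. Hence
$$E(t)\ge\max\{F_{\mathcal A}(t),F_{\mathcal B}(t)\}-\omega.$$
On the other hand, $\ln\|\mathbf 1_P\|_{\mathcal A}\le\sum_h\sigma_h\ln m_h=\int_0^1F_{\mathcal A}$, and likewise for $\mathcal B$. Multiplying the two versions of (8) and using $2\max\{a,b\}-a-b=|a-b|$ proves the first assertion.

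For the second assertion, compute the area between the profiles by horizontal slices. At height $y$, the set $\{t:F_{\mathcal A}(t)>y\}$ is an interval starting at zero. Its length is $\sigma_h$ for a range of heights of measure $\ln m_h$. The corresponding length for $\mathcal B$ belongs to $\Sigma$ whenever $y<F_{\mathcal B}(0)$. Since $F_{\mathcal B}(0)\ge\ln|P|\ge F_{\mathcal A}(0)-\omega$ and all distances are at most one, the assertion follows. □

### B.2 Proof of Lemma 6.3

Call the sets $X$ and $Y$. Starting at the root, move to a child as long as some child holds more than two thirds of the elements of $X$ below the current node. The walk ends at a node $j$ that holds at least $(2/3)^kN>1$ elements of $X$. Thus $j$ is not a leaf, and the walk visits at most $k$ nodes.

The paths to at least $N/k$ elements of $Y$ leave the walk at the same node. If this node is not $j$, then these elements are separated from the elements of $X$ below $j$.

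If it is $j$, split the children of $j$ into two groups, each holding at least one third of the elements of $X$ below $j$. This is possible because no child holds more than two thirds. One group holds at least $N/(2k)$ elements of $Y$, and these are separated from the elements of $X$ in the other group. All the sets obtained have size at least $N/3^{k+1}$. □

### B.3 Proof of Lemma 6.4

Fix the revenues, and let $S'$ be optimal for $M'$. For each first-level nest $j$, let $\phi_j$ be the maximum of $W'(S)(\bar r'(S)-Z')$ over its subsets, where the empty set has value zero. The inequality $R'(S)\le Z'$ is equivalent to
$$\sum_jW'(S_j)(\bar r'(S_j)-Z')\le Z',$$
and it is tight at $S'$. Hence $\sum_j\phi_j=Z'$, and $S'_j$ attains $\phi_j$.

By (F3) for $M'$ and the inequality $W\ge W'$, we have $W(S'_j)(\bar r(S'_j)-Z')\ge(1-\beta)\phi_j$. Summing over $j$ gives $(1+W(S'))R(S')\ge(1-\beta)Z'+W(S')Z'$. Therefore $R(S')\ge(1-\beta)Z'$.

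We next bound $Z$. For $B\subseteq S$, a buyer at node $j$ ends in $B$ with probability at most $(W_j(B)/W_j(S))^{1/\tau_j}$. Indeed, by induction and because scales are nonincreasing down the tree, this probability is at most
$$\sum_i\Big(\frac{W_i(S)}{W_j(S)}\Big)^{1/\tau_j}\Big(\frac{W_i(B)}{W_i(S)}\Big)^{1/\tau_j}=\Big(\frac{W_j(B)}{W_j(S)}\Big)^{1/\tau_j},$$
where the sum runs over the children with $W_i(S)>0$.

Now take any assortment $S$ and a first-level nest with $S_j\ne\varnothing$. For $y>0$, the set $B=\{\ell\in S_j:r_\ell>Z'+y\}$ satisfies $yW(B)\le\Psi yW'(B)\le\Psi\phi_j$. Integrating the tail probabilities gives
$$W(S_j)(\bar r(S_j)-Z')\le W(S_j)\int_0^\infty\min\Big\{1,\Big(\frac{\Psi\phi_j}{yW(S_j)}\Big)^{1/\beta}\Big\}dy=\frac{\Psi\phi_j}{1-\beta}.$$
Summing over $j$ yields $(1+W(S))R(S)\le\Psi Z'/(1-\beta)+W(S)Z'$. Since $\Psi\ge1$, we conclude that
$$Z\le\frac{\Psi Z'}{1-\beta}\le\frac{\Psi R(S')}{(1-\beta)^2}.\qquad\square$$
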